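# Slow posterior convergence and inconsistency of Dirichlet mixtures of linear autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Ghosal (2007) proved consistency of Dirichlet mixture posteriors for a transition density and suggested that the rate might be nearly parametric, as it is for i.i.d. data. We study this question for mixtures of linear Gaussian autoregressions, when the model is well specified and the base measure has a positive continuous density on a rectangle. For an ergodic process with random slope $\rho$, let $\kappa$ be the positive root of $E|\rho|^\kappa=1$, with $\kappa=\infty$ if there is none. On bounded sets of states the posterior converges at least at the rate $n^{-\kappa/(2+2\kappa)}$, up to logarithms.

Our main result is a matching lower bound for $\kappa<\infty$. It holds, among other cases, when the slope has a bounded density, the intercept is zero and the variance is known. Whether or not the variance is known, the exponent is exact on a residual set of mixing distributions. The data do not force this loss: the same prior, updated only with transitions that start in a fixed interval, attains a nearly parametric rate there. If the slope has a bounded density and $E\log|\rho|=0$, the process is still recurrent, but the Dirichlet posterior is inconsistent unless the base measure has the true conditional law of the intercept given the slope.

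*MSC:* Primary 62G20; secondary 62G07, 62M05

*Keywords:* Dirichlet mixture; Kesten index; Lower bound; Posterior convergence rate; Random coefficient autoregression; Transition density

## 1. Introduction

Consider a real Markov process with fixed $X_0$ and

$$X_i=\rho_iX_{i-1}+b_i+\sigma Z_i,\tag{1.1}$$

where the pairs $(\rho_i,b_i)$ are i.i.d. from $P$, independently of the standard normal errors $Z_i$. Its transition density is

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-\rho x-b)\,dP(\rho,b).$$

Let $\mathscr F$ be the class of these densities with $P$ supported on $\Theta=[-a,a]\times[-A,A]$, where $a\ge1$ and $A>0$, and with $\sigma\in[\underline\sigma,\overline\sigma]\subset(0,\infty)$. We observe $X_0,\dots,X_n$ from $f_0=f_{P_0,\sigma_0}\in\mathscr F$. Errors are measured by

$$d_\nu(f,f_0)=\int\|f(\cdot|x)-f_0(\cdot|x)\|\,d\nu(x),\qquad d_r(f,f_0)=\sup_{|x|\le r}\|f(\cdot|x)-f_0(\cdot|x)\|,$$

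where $\|\cdot\|$ is the $L_1$-norm, $\nu$ is a probability measure and $r>0$.

Tang and Ghosal (2007) put a Dirichlet process prior on $P$, for this and other link functions, and proved consistency in $d_\nu$ for ergodic processes. They left the rate open, expecting that it might resemble the nearly parametric rate of Ghosal and van der Vaart (2001). Further consistency theorems are due to Ghosal and Tang (2006), Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019). General upper bounds on rates for dependent data were given by Ghosal and van der Vaart (2007) and Xing (2008). The Markov chain theorem of Ghosal and van der Vaart (2007) needs transition densities bounded above and below by multiples of a fixed density, which excludes (1.1). We are not aware of an earlier lower bound for the posterior rate in this model.

We assume throughout that the prior $\Pi$ satisfies the following conditions.

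- **(A1)** $P=\sum_jw_j\delta_{(\rho_j^*,b_j^*)}$, where the atoms are i.i.d. from $G_0$, which has a positive continuous density $g$ on $\Theta$. The weight sequence, the atoms and $\sigma$ are independent.
- **(A2)** For some $C$, all $N\ge1$, all $0<\delta<1/2$ and all probability vectors $(p_1,\dots,p_N)$, we have $\Pi(w_l\ge(1-\delta)p_l\text{ for all }l\le N)\ge(\delta/N)^{CN}$.
- **(A3)** Either $\sigma$ has a prior density bounded away from zero on $[\underline\sigma,\overline\sigma]$, or $\underline\sigma=\overline\sigma$.

Dirichlet and Pitman–Yor weights with positive precision satisfy (A2); see Remark 4.1.

The answer depends on the true law of the slope. Put

$$\gamma=\int\log|\rho|\,dP_0,\qquad\psi(s)=\int|\rho|^s\,dP_0.$$

The process is ergodic when $\gamma<0$. If in addition $P_0(|\rho|>1)>0$, the convex function $\psi$ equals one at a unique $\kappa>0$. This is the index that governs the tails of the stationary law (Kesten, 1973; Goldie, 1991). If $\gamma<0$ and $P_0(|\rho|>1)=0$, put $\kappa=\infty$. Define

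$$\varepsilon_n=n^{-\kappa/(2+2\kappa)},\qquad K_n=n\varepsilon_n^2=n^{1/(1+\kappa)},$$

with $\varepsilon_n=n^{-1/2}$ and $K_n=1$ when $\kappa=\infty$. For $\nu$ with infinite compact support, and ignoring logarithmic factors, we prove the following.

1. If $\gamma<0$, the posterior converges at least at the rate $\varepsilon_n$ (Theorem 5.1). This confirms the expectation of Tang and Ghosal when $\kappa=\infty$.
2. If $\kappa<\infty$, the rate is exactly $\varepsilon_n$ for an explicit class of truths with a bounded slope density and finitely many intercepts (Theorem 6.1). For every $\sigma_0$, the exponent is exact on a residual set of $P_0$ (Theorem 6.2).
3. If $\gamma\ge0$ and the slope has a bounded density, the Dirichlet posterior learns the law of the slope but takes the conditional law of the intercept from $G_0$ (Theorem 7.1).
4. For a recurrent process, discarding the transitions from large states gives a nearly parametric rate in the number of transitions kept (Theorem 8.1).

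For example, let $\sigma$ be known, let $b=0$, and let $\rho$ be uniform on $[-z,z]$ with $z\le a$.

| $z$ | $\kappa$ | Dirichlet posterior, up to logarithms |
|---|---|---|
| $\le1$ | $\infty$ | rate $n^{-1/2}$ attained |
| $4^{1/3}$ | $3$ | exactly $n^{-3/8}$ |
| $\sqrt3$ | $2$ | exactly $n^{-1/3}$ |
| $2$ | $1$ | exactly $n^{-1/4}$ |
| $e$ | none ($\gamma=0$) | inconsistent |

The process in the second row is geometrically ergodic with finite variance, and it satisfies the hypotheses of Theorem 7.1 of Tang and Ghosal (2007).

The reason for the slow rate is as follows. A transition from a large state $x$ reveals its slope with accuracy $1/|x|$. Rare excursions therefore force the posterior to use about $K_n$ atoms. Each atom carries its own intercept, and confining these intercepts has a prior cost proportional to $K_n$. Letting them spread by a variance $\Delta$ costs only about $n\Delta^2$ in log likelihood. The two costs balance at $\Delta=\varepsilon_n$, and the extra variance is visible at ordinary states. The effect resembles entropic repulsion in statistical mechanics.

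Posteriors are known to be capable of suboptimal behavior in losses other than the one induced by the likelihood (Arbel et al., 2013; Hoffmann et al., 2015). The closest precedent for our inconsistency result is Pruitt's example in bivariate survival analysis, as presented by Ghosh et al. (2006). There too, one coordinate is observed exactly and the other is imputed from the base measure. Those authors restore consistency with a different prior and a part of the likelihood, and Section 8 borrows the second of these ideas.

We treat only the linear link on a compact $\Theta$ and do not optimize logarithmic factors. In the ergodic case the lower bound is not proved at every truth; Remark 6.1 describes its limits.

Section 2 gives a general theorem for proving lower bounds. Sections 3 and 4 collect results on distances, tests, excursions and the marginal likelihood. The four results above occupy Sections 5–8, and Section 9 contains the deferred proofs.

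We write $L=\log n$, $\Pi_n$ for the posterior, $\mathbb P_f$ for the law of the process under $f$, and $\mathbb P_0=\mathbb P_{f_0}$. Posterior probabilities converge in $\mathbb P_0$-probability, and "with high probability" means with $\mathbb P_0$-probability tending to one. Positive constants $C,c$ may change from line to line but never depend on the sample size, which is taken to be large. By Azuma's inequality we mean that a sum of $m$ martingale differences bounded by one exceeds $z$ with probability at most $e^{-z^2/(2m)}$.

## 2. A general lower bound theorem for Markov processes

In this section $\Pi$ is the law of any random element $\omega$ that determines a positive transition density $f$. Let

$$\mathcal L_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},$$

and suppose that, for some $t_n\to\infty$,

$$\int\mathcal L_n\,d\Pi\ge e^{-t_n}\quad\text{with high probability.}\tag{2.1}$$

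The first lemma is the familiar argument of Schwartz (1965) and Barron et al. (1999), applied to sets that may depend on the data.

**Lemma 2.1.** *Assume (2.1). Let $\Omega_n$ be events determined by $X_0,\dots,X_n$ with $\mathbb P_0(\Omega_n)\to1$. Let $B_n$ be events determined by $\omega$ and $X_0,\dots,X_n$. If $\mathbb P_f(\Omega_n\cap B_n)\le e^{-2t_n}$ for almost every fixed $\omega$, then $\Pi_n(B_n)\to0$.*

**Proof.** By Fubini's theorem, $1_{\Omega_n}\int_{B_n}\mathcal L_n\,d\Pi$ has $\mathbb P_0$-mean at most $e^{-2t_n}$. Apply Markov's inequality and (2.1). □

The usual way to show that a small ball $B_n$ around $f_0$ has no posterior mass is to prove that $\Pi(B_n)\le e^{-2t_n}$ (Castillo, 2008). This requires very accurate knowledge of the marginal likelihood. The next theorem works with a conditional prior probability that may be far larger than $e^{-t_n}$.

**Theorem 2.1.** *Assume (2.1). Let $B_n$ be an event and $\mathscr G_n$ a $\sigma$-field on the space of $\omega$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathscr G_n$, with transition density $f'$. Suppose that there are numbers $T_n\to\infty$ and nonrandom functions $V_n\ge0$ such that, with $\lambda_n=4t_n/T_n$,*

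*(i) $\Pi(B_n|\mathscr G_n)\le e^{-2T_n}$ almost surely;*

*(ii) almost surely, $\int f(y|x)^{1+\lambda_n}f'(y|x)^{-\lambda_n}\,dy\le e^{V_n(x)}$ for all $x$;*

*(iii) $\sum_{i<n}V_n(X_i)\le2t_n$ with high probability.*

*Then $\Pi_n(B_n)\to0$.*

**Proof.** Regard $(\omega,\omega')$ as the parameter, with likelihood ratio $\mathcal L_n(f)$. Let $D_n=\{\mathcal L_n(f)>e^{T_n}\mathcal L_n(f')\}$, and let $\Omega_n$ be the event in (iii). By (ii) and successive conditioning,

$$\{\mathcal L_n(f)/\mathcal L_n(f')\}^{\lambda_n}\exp\Big\{-\sum_{i<n}V_n(X_i)\Big\}$$

has $\mathbb P_f$-mean at most one. Hence $\mathbb P_f(\Omega_n\cap D_n)\le e^{-\lambda_nT_n+2t_n}=e^{-2t_n}$, and $\Pi_n(D_n)\to0$ by Lemma 2.1.

For fixed data, conditional independence and (i) give

$$\int_{B_n\setminus D_n}\mathcal L_n(f)\,d\Pi\le e^{T_n}\int\mathcal L_n(f')\,\Pi(B_n|\mathscr G_n)\,d\Pi\le e^{-T_n}\int\mathcal L_n(f)\,d\Pi,$$

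because $f'$ and $f$ have the same prior law. Thus $\Pi_n(B_n\setminus D_n)\le e^{-T_n}$. □

Hoffmann et al. (2015, Theorem 4.1) use a related comparison of likelihoods at paired parameter values to obtain upper bounds for discrete priors.

## 3. Distances and tests on the space of transition densities

**Lemma 3.1.** *Let $\nu$ have infinite support.*

*(a) The map $(P,\sigma)\mapsto f_{P,\sigma}$ is a homeomorphism onto $(\mathscr F,d_\nu)$, when $P$ carries the weak topology.*

*(b) If $q$ is a polynomial of degree $k$, then for large $n$ and all mixtures $f$ of elements of $\mathscr F$,*

$$\Big|\int q(y)(f-f_0)(y|0)\,dy\Big|\le CL^kd_\nu(f,f_0)+n^{-1}.$$

**Proof.** (a) The domain is compact, and the map is continuous by Scheffé's lemma and dominated convergence. It remains to prove injectivity. Two elements at distance zero agree, by continuity, at every $x$ in the support of $\nu$. The relation $\log f(y|x)\sim-y^2/(2\sigma^2)$ as $y\to\infty$ identifies $\sigma$. The polynomials $x\mapsto\int(\rho x+b)^k\,dP$ are then determined at infinitely many points. Their coefficients give all moments of $P$.

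(b) The function $M(x)=\int q(y)(f-f_0)(y|x)\,dy$ is a polynomial of degree at most $k$. Choose $r$ such that $(-r,r)$ contains $k+1$ support points of $\nu$. Equivalence of norms gives $|M(0)|\le C\int_{-r}^r|M|\,d\nu$. Splitting the integral over $y$ at $|y|=L$ gives $|M(x)|\le CL^k\|f(\cdot|x)-f_0(\cdot|x)\|+o(1/n)$, uniformly in $|x|\le r$ and $f$. □

Fix $r>0$, and let $\tau_1<\tau_2<\cdots$ be the times $i\ge0$ at which $|X_i|\le r$. The tests in the next lemma need no ergodicity under the alternative.

**Lemma 3.2.** *For large $m$ and every $t\ge\log m$ there is a test $\Phi\in\{0,1\}$, based on $(X_{\tau_k},X_{\tau_k+1})$ for $k\le m$, such that*

$$\mathbb P_0(\tau_m<\infty,\Phi=1)\le e^{-t},\qquad\mathbb Q(\tau_m<\infty,\Phi=0)\le e^{-t}.$$

*Here $\mathbb Q$ is the law of any Markov process whose transition density agrees, for $|x|\le r$, with some $f\in\mathscr F$ satisfying $d_r(f,f_0)>(\log m)^{16}\sqrt{t/m}$.*

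The proof is in Section 9.

## 4. Auxiliary results on excursions and the marginal likelihood

The next two lemmas are also proved in Section 9. The first contains elementary finite-sample versions of the Kesten–Goldie tail estimate.

**Lemma 4.1.** *Let $\gamma<0$.*

*(a) For some $D_0$, $\max_{i\le n}|X_i|\le n^{D_0}$ with high probability. If $\kappa=\infty$, the bound may be replaced by $L^2$.*

*(b) If $\kappa<\infty$ and $1\le R\le n$, then $\sup_iE_0\min(1,|X_i|/R)^\kappa\le CL^{1+\kappa}R^{-\kappa}$.*

*(c) If $\kappa<\infty$ and $1\le R=R_n\le K_n$, then with high probability at least $nR^{-\kappa}L^{-2}$ of $X_0,\dots,X_{n-1}$ lie outside $[-R,R]$.*

*(d) For every $r>0$, with high probability at least $n/L$ of $X_0,\dots,X_{n-1}$ lie in $[-r,r]$.*

The second lemma is deterministic. It combines the moment matching of Ghosal and van der Vaart (2001) with one extra atom for each transition from a large state. No Kullback–Leibler condition is needed.

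**Lemma 4.2.** *Fix $D>0$. For $i\le n$, let $y_i=\rho_ix_i+b_i+\sigma_0z_i$, where $(\rho_i,b_i)\in\Theta$, $|z_i|\le2\sqrt L$, $|x_i|\le n^D$ and $f_0(y_i|x_i)\ge n^{-D}$. Let $1\le R\le n$ and $n_R=\#\{i:|x_i|>R\}$. Then, for large $n$,*

$$\int\prod_{i=1}^n\frac{f(y_i|x_i)}{f_0(y_i|x_i)}\,d\Pi\ge\exp\{-C(RL^3+n_RL)\}.$$

*The constant $C$ and the threshold for $n$ depend only on $D$ and the prior.*

**Proposition 4.1.** *If $\gamma<0$, then (2.1) holds with $t_n=K_nL^{c_0}$, where $c_0=4+\kappa$ if $\kappa<\infty$ and $c_0=6$ otherwise.*

**Proof.** Take $(x_i,y_i)=(X_{i-1},X_i)$ and $D=D_0+2$. We have

$$\mathbb P_0\{f_0(X_i|X_{i-1})<n^{-D},\ |X_i|\le n^{D_0}\}\le2n^{-2},\qquad\mathbb P_0(|Z_i|>2\sqrt L)\le2n^{-2}.\tag{4.1}$$

Together with Lemma 4.1(a), this shows that the hypotheses of Lemma 4.2 hold with high probability. If $\kappa<\infty$, take $R=K_n$. Since $nK_n^{-\kappa}=K_n$, Lemma 4.1(b) gives $n_R\le K_nL^{2+\kappa}$ with high probability. If $\kappa=\infty$, take $R=L^2$, so that $n_R=0$ with high probability. □

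**Remark 4.1.** Consider stick-breaking with independent $\mathrm{Beta}(1-\xi,M+l\xi)$ fractions, where $M>0$ and $0\le\xi<1$. The case $\xi=0$ is the Dirichlet process. With $\bar w_l=1-w_1-\dots-w_l$, the density of $(w_1,\dots,w_N)$ is

$$\bar w_N^{M+N\xi}\prod_{l=1}^N\frac{w_l^{-\xi}}{B(1-\xi,M+l\xi)\,\bar w_l}\ \ge\ \frac{\bar w_N^{M+N}}{B(1-\xi,M)^N}.$$

On the box $0\le w_l-(1-\delta)p_l\le\delta/(2N)$ we have $\bar w_N\ge\delta/2$. Integration over this box gives (A2).

## 5. Upper bound for the rate of Dirichlet mixtures

**Theorem 5.1.** *If $\gamma<0$, then for every $r>0$,*

$$\Pi_n\{d_r(f,f_0)>\varepsilon_nL^{17+c_0/2}\}\to0.$$

*The same rate holds in $d_\nu$ if $\nu$ has compact support, and the posterior is consistent in $d_\nu$ for every $\nu$.*

**Proof.** Apply Lemma 3.2 with $m=\lceil n/L\rceil$ and $t=2t_n$. By that lemma and Lemma 4.1(d), the event $\Omega_n=\{\tau_m<n,\Phi=0\}$ has high probability. Also $(\log m)^{16}\sqrt{2t_n/m}\le\varepsilon_nL^{17+c_0/2}$. Proposition 4.1 and Lemma 2.1 give the first assertion. The others follow from $d_\nu\le d_r+2\nu(|x|>r)$. □

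## 6. Lower bound for the rate of Dirichlet mixtures

**Theorem 6.1.** *Let $\gamma<0$ and $\kappa<\infty$. Suppose that under $P_0$ the slope has a bounded density, and that the intercept has a finite support $S$ containing a point of $(-A,A)$. Assume that either*

*(a) $\sigma_0=\underline\sigma$, as is the case when $\sigma$ is known, or*

*(b) $A\in S$.*

*Then for every $\nu$ with infinite support there is $C$ such that*

$$\Pi_n\{d_\nu(f,f_0)\le\varepsilon_nL^{-C}\}\to0.$$

*In case (a), the Bayes estimate $\hat f_n=\int f\,d\Pi_n$ also satisfies $d_\nu(\hat f_n,f_0)\ge\varepsilon_nL^{-C}$ with high probability.*

The proof has three parts. We show that the posterior uses many small atoms, that their intercepts cannot concentrate, and that their spread is visible in $d_\nu$. Put

$$c_1=1+(c_0+4)/\kappa,\qquad k_n=\lfloor K_nL^{-c_1}\rfloor,\qquad u=u_n=(\varepsilon_nL^{-c_0-c_1})^{1/2}.$$

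**Lemma 6.1.** *Let $\gamma<0$ and $\kappa<\infty$, and let the slope have a bounded density under $P_0$. Then for every $\beta>0$,*

$$\Pi_n\Big\{\sum_jw_j1(w_j>1/k_n)\ge\beta\Big\}\to0.$$

**Proof.** Let $R=K_nL^{1-c_1}$ and $m=\lceil t_nL\rceil$. Then $nR^{-\kappa}L^{-2}=t_nL^2\ge m$. Consider the ratios $X_i/X_{i-1}$ at the first $m$ indices $i\le n$ with $|X_{i-1}|>R$. By Lemma 4.1(c), all $m$ ratios exist with high probability.

Let $B=A+\overline\sigma+1$. Let $\mathscr U$ be the family of unions of at most $k_n$ intervals $[(l-B)/R,(l+B)/R]$, where $l$ is an integer with $|l|\le aR+1$. This family has at most $2^{2aR+3}$ members.

Under $\mathbb P_0$, a ratio equals $\rho_i+(b_i+\sigma_0Z_i)/X_{i-1}$. Given the past and $Z_i$, it can fall in one of these intervals only if $\rho_i$ falls in a specified interval of length $2(A+B)/R$. Its conditional probability of falling in a given $U\in\mathscr U$ is therefore at most $Ck_n/R\le C/L$.

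Let $\Omega_n$ be the event that the $m$ ratios exist and that every $U\in\mathscr U$ contains at most $\beta m/4$ of them. Since $R=o(m)$, Azuma's inequality and a union bound give $\mathbb P_0(\Omega_n)\to1$.

Now fix a parameter whose atoms of weight above $1/k_n$ have total weight at least $\beta$. There are fewer than $k_n$ such atoms. Hence some $U\in\mathscr U$ contains the $(A+\overline\sigma)/R$-neighborhoods of all their slopes. Under $\mathbb P_f$, each ratio falls in $U$ with conditional probability at least $\beta\Pr(|Z_1|\le1)\ge\beta/2$. Thus $\mathbb P_f(\Omega_n)\le e^{-\beta^2m/32}\le e^{-2t_n}$, and Lemma 2.1 applies. □

**Proposition 6.1.** *Under the hypotheses of Lemma 6.1, let $s\in(-A,A)$ and $\beta>0$. There is $\delta>0$ such that the events*

$$B_n=\Big\{P(|b-s|\le u)\ge\beta,\ \int_{|b-s|\le u}(b-s)^2\,dP\le\delta u^2\Big\}$$

*satisfy $\Pi_n(B_n)\to0$.*

**Proof.** We apply Theorem 2.1, resampling the intercepts in directions that the likelihood can hardly detect.

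*Step 1: groups of atoms.* Let $p=\lceil\kappa/2\rceil$. Call an index $j$ eligible if $0<w_j\le1/k_n$ and $|b_j^*-s|\le u$. Cut $[-a,a]$ into $\lfloor k_n/L\rfloor$ intervals of equal length $h$. Classify the eligible indices by the interval that contains $\rho_j^*$ and by the integer $l\ge0$ for which $2^{-l-1}<k_nw_j\le2^{-l}$.

Each class is finite. Divide it, in increasing order of the indices, into groups of size $p+1$, leaving at most $p$ indices over. The total weight left over is at most

$$\frac{k_n}{L}\sum_{l\ge0}\frac{p\,2^{-l}}{k_n}=\frac{2p}{L}.$$

For a group $J$ put $W_J=\sum_{j\in J}w_j$. Then $W_J\le(p+1)/k_n$, and $w_j\ge W_J/(2p+2)$ for $j\in J$. Let $E_n=\{\sum_JW_J\ge\beta/2\}$. Lemma 6.1, applied with $\beta/4$, shows that $\Pi_n(B_n\setminus E_n)\to0$.

*Step 2: the $\sigma$-field.* For each group choose $v_J=(v_j)_{j\in J}$, as a measurable function of its weights and slopes, such that

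$$\max_{j\in J}|v_j|=1,\qquad\sum_{j\in J}w_jv_j(\rho_j^*)^k=0\quad(k=0,\dots,p-1).\tag{6.1}$$

This is possible because there are $p$ homogeneous equations in $p+1$ unknowns. Write $b_J^*=(b_j^*)_{j\in J}$. Let $\mathscr G_n$ be generated by $\sigma$, all weights and slopes, the set of eligible indices, the intercepts of the ungrouped atoms, and the lines $b_J^*+\mathbb Rv_J$. The groups and the event $E_n$ are $\mathscr G_n$-measurable.

For large $n$ we have $[s-u,s+u]\subset[-A,A]$. By (A1), the vectors $b_J^*$ are independent given $\mathscr G_n$. Each lies on the segment in which its line meets the cube $[s-u,s+u]^J$, and has there a density proportional to $\prod_{j\in J}g(\rho_j^*,b_j)$.

*Step 3: condition (i).* In the maximum norm, such a segment has length at most $2u$, and its endpoints are at distance $u$ from the center of the cube. At least half of the segment is within $u/2$ of an endpoint. Hence $\max_{j\in J}|b_j^*-s|\ge u/2$ with conditional probability at least $\frac12(\min g/\max g)^{p+1}$. The variables

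$$Y_J=u^{-2}\sum_{j\in J}w_j(b_j^*-s)^2\in[0,W_J]$$

therefore satisfy $E(Y_J|\mathscr G_n)\ge c_2W_J$, where $c_2=(\min g/\max g)^{p+1}/(16p+16)$.

Take $\delta=c_2\beta/4$. On $E_n$ the conditional mean of $\sum_JY_J$ is at least $2\delta$, whereas on $B_n$ the sum is at most $\delta$. Since $\sum_JW_J^2\le(p+1)/k_n$, Hoeffding's inequality gives

$$\Pi(B_n\cap E_n|\mathscr G_n)\le e^{-2T_n},\qquad T_n=\frac{\delta^2k_n}{p+1}.$$

The number $\lambda=\lambda_n=4t_n/T_n$ is of exact order $L^{c_0+c_1}$. In particular, $\lambda\ge1$ and $\lambda u\le1$ for large $n$.

*Step 4: condition (ii).* We show that

$$\int f^{1+\lambda}(f')^{-\lambda}\,dy\le1+C\lambda^2V(x),\qquad V(x)=u^2\min(1,h|x|)^{2p}+u^4.\tag{6.2}$$

The function $(z,z')\mapsto z^{1+\lambda}(z')^{-\lambda}$ is convex and positively homogeneous, hence subadditive. The ungrouped atoms contribute equally to $f$ and $f'$. It therefore suffices to prove (6.2) for the normalized mixtures $f_J$ and $f_J'$ formed by a single group.

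If $h|x|>1$, use subadditivity once more to reduce to a single atom. For two normal densities with variance $\sigma^2$ and means at most $2u$ apart, the integral is at most $\exp\{2\lambda(1+\lambda)u^2/\sigma^2\}\le1+C\lambda^2u^2$.

Suppose that $h|x|\le1$. Let $\bar\rho$ be the left endpoint of the slope interval of the group, and translate $y$ by $\bar\rho x+s$. Put $F(t)=\phi_\sigma(y-t)$ and $a_j=(\rho_j^*-\bar\rho)x$, so that $|a_j|\le h|x|$. Let $s+e_j$ and $s+e_j'$ be the intercepts in $f$ and $f'$. Then $|e_j|,|e_j'|\le u$, and $e_j-e_j'=zv_j$ for some $|z|\le2u$. Thus

$$f_J-f_J'=\sum_{j\in J}\frac{w_j}{W_J}\{F(a_j+e_j)-F(a_j+e_j')\}=z\sum_{j\in J}\frac{w_jv_j}{W_J}F^{(1)}(a_j)+O\Big(u^2\sup_{|t|\le2}|F^{(2)}(t)|\Big).$$

Expand $F^{(1)}$ at zero. By (6.1), the terms of degree less than $p$ cancel. For $|t|\le2$ and $k\le p+1$ we have

$$|F^{(k)}(t)|\le Ce^{C|y|}\phi_\sigma(y),\qquad F(t)\ge ce^{-C|y|}\phi_\sigma(y).$$

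Consequently the ratio $Q=f_J/f_J'$ satisfies $(Q-1)^2\le CV(x)e^{C|y|}$. Comparing the two mixtures atom by atom also gives $Q\le e^{Cu(1+|y|)}$, so that $\max(1,Q)^\lambda\le e^{C(1+|y|)}$. By Taylor's theorem,

$$Q^{1+\lambda}\le1+(1+\lambda)(Q-1)+\lambda^2(Q-1)^2\max(1,Q)^\lambda.$$

Integrate this against $f_J'$. The linear term vanishes, and $f_J'\le Ce^{C|y|}\phi_\sigma(y)$, so (6.2) follows. Condition (ii) holds with $V_n=C\lambda^2V$.

*Step 5: condition (iii).* Since $2p\ge\kappa$, Lemma 4.1(b) with $R=1/h$ shows that, with high probability,

$$\sum_{i<n}\min(1,h|X_i|)^{2p}\le nh^\kappa L^{2+\kappa}\le K_nL^C.$$

Now $u^2$ decays as a power of $n$, and $nu^4=K_nL^{-2c_0-2c_1}$. Hence $\sum_{i<n}V_n(X_i)\le CK_n\le2t_n$ with high probability. Theorem 2.1 gives $\Pi_n(B_n\cap E_n)\to0$. □

**Proof of Theorem 6.1.** Let $\Delta(P)=\int\operatorname{dist}(b,S)^2\,dP$. Choose $s\in S\cap(-A,A)$ and put $\beta=P_0(b=s)/3$. Let $I$ be an open interval around $s$ on which $\operatorname{dist}(b,S)=|b-s|$.

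By Theorem 5.1 and Lemma 3.1(a), the posterior concentrates on every neighborhood of $(P_0,\sigma_0)$. In particular, $\Pi_n\{P(b\in I)>2\beta\}\to1$. If $P(b\in I)>2\beta$ and $\Delta(P)\le\min(\delta,\beta)u^2$, then $B_n$ occurs, by Chebyshev's inequality. Proposition 6.1 therefore yields

$$\Pi_n\{\Delta(P)>\min(\delta,\beta)u^2\}\to1.\tag{6.3}$$

For a polynomial $q$ and real $t$, let $H_tq=\sum_k(t/2)^kq^{(2k)}/k!$. Then $H_tH_{t'}=H_{t+t'}$, and $H_tq(b)=Eq(b+\sqrt tZ_1)$ for $t\ge0$. If $q$ vanishes on $S$, $f=f_{P,\sigma}$ and $t=\sigma^2-\sigma_0^2$, then

$$\Lambda_q(f):=\int H_{-\sigma_0^2}q(y)\,(f-f_0)(y|0)\,dy=\int H_tq(b)\,dP.$$

As $(P,\sigma)\to(P_0,\sigma_0)$, it follows that

$$\Lambda_q(f)=\int q(b)\,dP+\frac t2\Big\{\int q''(b)\,dP_0+o(1)\Big\}.\tag{6.4}$$

Take $q_1(b)=\prod_{s'\in S}(b-s')^2$. Then $q_1(b)\ge c\operatorname{dist}(b,S)^2$ and $\int q_1''\,dP_0>0$. By (6.4), $\Lambda_{q_1}(f)\ge c\Delta(P)$ near $(P_0,\sigma_0)$ whenever $t\ge0$.

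Negative values of $t$ need to be considered only in case (b). In that case take

$$q_2(b)=q_1(b)+(A-b)\Big(\frac{A+b}{2A}\Big)^k\prod_{s'\in S\setminus\{A\}}(b-s')^2.$$

This polynomial vanishes on $S$ and is at least $q_1$ on $[-A,A]$. As $k\to\infty$, we have $q_2''(A)\to-\infty$, while $q_2''$ stays bounded at the other points of $S$. Fix $k$ with $\int q_2''\,dP_0<0$. By (6.4), $\Lambda_{q_2}(f)\ge c\Delta(P)$ near $(P_0,\sigma_0)$ whenever $t<0$.

By (6.3), with posterior probability tending to one, one of these two functionals is at least $cu^2$. Since $1/n=o(u^2)$, Lemma 3.1(b) proves the first assertion.

In case (a), $\Lambda_{q_1}\ge0$ on all of $\mathscr F$, because $t\ge0$ and $q_1\ge0$ on $\mathbb R$. Hence $\Lambda_{q_1}(\hat f_n)=\int\Lambda_{q_1}\,d\Pi_n\ge cu^2$ with high probability, and Lemma 3.1(b) applies again. □

A category argument in the manner of Freedman (1965) extends the exponent beyond these special truths. Let $\mathscr K$ be the set of $P_0$ with $\gamma<0$ and $\kappa<\infty$, with the weak topology.

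**Theorem 6.2.** *Let $a>1$. Fix any $\sigma_0\in[\underline\sigma,\overline\sigma]$ and any $\nu$ with infinite compact support. For all $P_0$ in a dense $G_\delta$ subset of $\mathscr K$,*

$$\sup\big\{\alpha:\ \Pi_n(d_\nu(f,f_0)>n^{-\alpha})\to0\big\}=\frac{\kappa}{2+2\kappa}.$$

**Proof.** For $0<s<s'$, the set $\{P_0:\psi(s)<1<\psi(s')\}$ is open and equals $\{P_0\in\mathscr K:s<\kappa<s'\}$. Thus $\mathscr K$ is open in a compact metrizable space, and $\alpha_0(P_0)=\kappa/(2+2\kappa)$ is continuous on it.

The posterior, as a function of the data, does not involve $P_0$. The density of the data and $d_\nu(f,f_0)$ are continuous in $P_0$. By Fatou's lemma,

$$U_{n,k}(P_0)=E_0\Pi_n\{d_\nu(f,f_0)>n^{-\alpha_0(P_0)-1/k}\}$$

is lower semicontinuous. Hence $O_k=\bigcup_{n\ge k}\{U_{n,k}>1-1/k\}$ is open.

Each $O_k$ contains all $P_0$ covered by Theorem 6.1(b), and these are dense in $\mathscr K$. To see this, approximate a given measure by a finitely supported one, add small atoms with intercepts $0$ and $A$, and spread each slope uniformly over a short interval.

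By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ set. On it, $\limsup_nE_0\Pi_n(d_\nu(f,f_0)>n^{-\alpha})=1$ for every $\alpha>\alpha_0$. Theorem 5.1 gives convergence to zero for every $\alpha<\alpha_0$. □

**Remark 6.1.** Some restriction on the truth is necessary. If $P_0$ has finite support, one may take $P_2=P_0$ in the proof of Lemma 4.2. This gives $t_n=L^2$ and a nearly parametric rate for every $\kappa$. For $\kappa<\infty$, we have not determined the exact rate at a given $P_0$ with a smooth joint density, nor at $b\equiv0$ when $\sigma_0>\underline\sigma$.

## 7. Inconsistency of Dirichlet mixtures at the critical point

The exponent of $\varepsilon_n$ tends to zero with $\kappa$. At the boundary of the ergodic region, consistency itself fails, for smooth truths and unknown variance as well. Let $g(b|\rho)$ be the conditional density of the intercept under $G_0$, and define

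$$P_\infty(d\rho,db)=P_0(d\rho)\,g(b|\rho)\,db.$$

**Theorem 7.1.** *Let $P$ have the Dirichlet process prior with precision $M$ and base measure $G_0$. Suppose that $\gamma\ge0$ and that the slope has a bounded density under $P_0$. Then $\Pi_n(P\in U)\to1$ for every weak neighborhood $U$ of $P_\infty$. If $P_0\ne P_\infty$, then for every $\nu$ with infinite support there is $\delta>0$ such that $\Pi_n\{d_\nu(f,f_0)\le\delta\}\to0$.*

We use the following lemma, proved in Section 9. Recurrence in the critical case is known in greater generality; see Babillot et al. (1997).

**Lemma 7.1.** *Let the slope have a bounded density under $P_0$.*

*(a) If $\gamma\ge0$, then with high probability at most $n^{2/3}$ of $X_0,\dots,X_{n-1}$ lie in $[-n^5,n^5]$.*

*(b) If $\gamma=0$, then almost surely the process visits every open interval infinitely often.*

**Proof of Theorem 7.1.** Let $\mathcal I=\{i\le n:|X_{i-1}|>n^5\}$. With high probability, the following hold together:

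- $n-|\mathcal I|\le n^{2/3}$;
- $\max_{i\le n}|Z_i|\le2\sqrt L$;
- the true slopes $\rho_1,\dots,\rho_n$ are at distance at least $n^{-3}$ from each other and from $\pm a$.

We work on this event, on which also $\max_{i\le n}|X_i|\le e^{Cn}$.

Put $k_i(\rho,b)=\phi_\sigma(X_i-\rho X_{i-1}-b)$. Integrating over $|\rho-\rho_i|\le(1+|X_{i-1}|)^{-1}$ gives, uniformly in $\sigma$,

$$\int k_i\,dG_0\ge n^{-C}(1+|X_{i-1}|)^{-1}.\tag{7.1}$$

Introduce the latent coefficients $\vartheta_1,\dots,\vartheta_n$ of the Bayesian model. Under the prior they form an exchangeable Pólya urn sequence (Blackwell and MacQueen, 1973), and we generate those in $\mathcal I$ first. Each draw has a conditional law that dominates $MG_0/(M+n)$. By (7.1), the marginal likelihood is at least $e^{-Cn^2}$. For the same reason,

$$W=E\Big\{\prod_{i\notin\mathcal I}k_i(\vartheta_i)\Bigm|\sigma,\vartheta_{\mathcal I}\Big\}\quad\text{satisfies}\quad|\log W|\le Cn^{2/3}L.\tag{7.2}$$

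Suppose that $\vartheta_i=\vartheta_j$ for distinct $i,j\in\mathcal I$. Their common slope differs from $\rho_i$ or from $\rho_j$ by at least $n^{-3}/2$. One factor of the likelihood is then at most $Ce^{-cn^4}$, and the others are bounded. The posterior probability of such a tie is therefore at most $e^{Cn^2-cn^4}$.

In the absence of ties, the prior law of $\vartheta_{\mathcal I}$ is the product of copies of $G_0$. Let $Q_{i,\sigma}$ be the probability measure proportional to $k_i\,dG_0$. By (7.2), given $\sigma$ and no ties, the posterior law of $\vartheta_{\mathcal I}$ has density at most $\exp(Cn^{2/3}L)$ with respect to $\bigotimes_{i\in\mathcal I}Q_{i,\sigma}$.

Let $\varphi$ be continuous on $\Theta$. Under this product measure, Hoeffding's inequality bounds by $2e^{-cn}$ the probability that

$$\frac1n\sum_{i\in\mathcal I}\Big\{\varphi(\vartheta_i)-\int\varphi\,dQ_{i,\sigma}\Big\}\tag{7.3}$$

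exceeds a given positive number in modulus. Hence (7.3) tends to zero under the posterior.

Extend $\varphi g$ by zero outside $\Theta$. A change of variable gives

$$|X_{i-1}|\int\varphi k_i\,dG_0=\iint(\varphi g)\Big(\rho_i+\frac{b_i+\sigma_0Z_i-b-z}{X_{i-1}},\,b\Big)\phi_\sigma(z)\,dz\,db.$$

For $i\in\mathcal I$ and $|z|\le n$, the displacement of $\rho_i$ is less than $n^{-3}$. By uniform continuity, the right side is $\int(\varphi g)(\rho_i,b)\,db+o(1)$, uniformly in $i\in\mathcal I$ and $\sigma$. Dividing by the same expression for $\varphi=1$, we obtain

$$\int\varphi\,dQ_{i,\sigma}=\int\varphi(\rho_i,b)g(b|\rho_i)\,db+o(1).$$

The law of large numbers for the $\rho_i$ and the convergence of (7.3) now show that $n^{-1}\sum_{i\le n}\varphi(\vartheta_i)\to\int\varphi\,dP_\infty$ under the posterior. Given the latent coefficients, $P$ is a Dirichlet process with parameter $MG_0+\sum_i\delta_{\vartheta_i}$. Thus $\int\varphi\,dP$ differs from this average by $O(n^{-1/2})$ in quadratic mean.

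This proves the first assertion. The second follows from Lemma 3.1(a), on taking disjoint neighborhoods of $P_0$ and $P_\infty$. □

## 8. Nearly parametric rates from a partial likelihood

Both failures disappear when the transitions from large states are dropped. Fix $r>0$, and define the partial likelihood posterior by

$$d\Pi^r_m(f)\propto\mathcal L_m^r(f)\,d\Pi(f),\qquad\mathcal L_m^r(f)=\prod_{k=1}^m\frac{f(X_{\tau_k+1}|X_{\tau_k})}{f_0(X_{\tau_k+1}|X_{\tau_k})}.$$

The factors involving $f_0$ cancel on normalization.

**Theorem 8.1.** *Suppose that the process visits $[-r,r]$ infinitely often almost surely. This holds if $\gamma<0$, or if $\gamma=0$ and the slope has a bounded density. Then, as $m\to\infty$,*

$$\Pi_m^r\{d_r(f,f_0)>(\log m)^{19}/\sqrt m\}\to0.$$

*If $\gamma<0$ and $m=\lceil n/L\rceil$, then with high probability $\Pi^r_m$ uses only $X_0,\dots,X_n$, and the radius is at most $L^{20}/\sqrt n$.*

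**Proof.** The statements about visits follow from Lemmas 4.1(d) and 7.1(b).

By the strong Markov property, the bounds (4.1) hold for the $m$ retained transitions, with $m$ in place of $n$ and $D_0=1$. Lemma 4.2 with $R=\max(1,r)$ then gives $\int\mathcal L_m^r\,d\Pi\ge\exp\{-(\log m)^4\}$ with probability tending to one.

Let $\mathbb Q_f$ be the law of the process that moves according to $f$ from states in $[-r,r]$, and according to $f_0$ from all other states. Let $\Phi$ be the test of Lemma 3.2 with $t=2(\log m)^4$. If $d_r(f,f_0)>(\log m)^{19}/\sqrt m$, then

$$E_0\{(1-\Phi)\mathcal L_m^r(f)\}=\mathbb Q_f(\tau_m<\infty,\Phi=0)\le\exp\{-2(\log m)^4\}.$$

Conclude as in Lemma 2.1. □

For the truths in Theorem 6.1, discarding data thus improves the rate on $[-r,r]$ by a power of $n$, although the model is correctly specified.

## 9. Proofs of the lemmas

We shall twice use the bound

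$$\sup_z|\phi_\sigma^{(k)}(z)|\le C^k\sqrt{k!}\qquad(k\ge1),\tag{9.1}$$

which follows from Fourier inversion and is uniform in $\sigma\in[\underline\sigma,\overline\sigma]$.

**Proof of Lemma 3.2.** Let $\ell=\log m$ and $h=\ell^{-7}$. Partition $[-r,r]$ into intervals $I$ and $[-\ell,\ell]$ into intervals $J$, all of length between $h/2$ and $h$. Define

$$S_{IJ}=\sum_{k\le m}1(X_{\tau_k}\in I)\Big\{1(X_{\tau_k+1}\in J)-\int_Jf_0(y|X_{\tau_k})\,dy\Big\},$$

where terms with $\tau_k=\infty$ are zero. Let $\Phi=1$ if $\max_{I,J}|S_{IJ}|>2\sqrt{mt}$. There are $O(\ell^{15})$ pairs, so Azuma's inequality bounds the first error probability by $C\ell^{15}e^{-2t}\le e^{-t}$.

Let $d=d_r(f,f_0)>\ell^{16}\sqrt{t/m}$. The mass outside $|y|\le\ell$ is $o(1/m)$, uniformly in $|x|\le r$ and $f$. Hence the maximum of $|f-f_0|$ on the rectangle $[-r,r]\times[-\ell,\ell]$ is at least $d/(4\ell)$.

By (9.1) and Taylor's theorem, $f-f_0$ is within $o(1/m)$ on this rectangle of a polynomial of degree at most $\lceil\ell^3\rceil$. By Markov's inequality for polynomials, the partial derivatives of that polynomial are at most $C\ell^6$ times its maximum modulus. On some cell $I\times J$, therefore, $f-f_0$ has constant sign and modulus at least $d/(8\ell)$.

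From any state in $[-r,r]$, the next state falls in $I$ with $\mathbb Q$-probability at least $ch$. Outside an event of probability $e^{-2t}$, the condition $\tau_m<\infty$ thus implies

$$\#\{k\le m:X_{\tau_k}\in I\}\ge ch(m-1)-2\sqrt{mt}\ge chm/2.$$

Here we used $d\le2$, which gives $\sqrt{mt}\le2m\ell^{-16}$.

Center $S_{IJ}$ under $\mathbb Q$ and apply Azuma's inequality again. Outside a further event of probability $2e^{-2t}$,

$$|S_{IJ}|\ge c\,mh^2d/\ell-2\sqrt{mt}\ge(c\ell-2)\sqrt{mt}>2\sqrt{mt}.$$

The second error probability is at most $3e^{-2t}\le e^{-t}$. □

**Proof of Lemma 4.1.** Put $\eta_i=b_i+\sigma_0Z_i$ and $\Gamma_{i,k}=\rho_i\cdots\rho_{i-k+1}$, with $\Gamma_{i,0}=1$. Then

$$X_i=\Gamma_{i,i}X_0+\sum_{k<i}\Gamma_{i,k}\eta_{i-k}.\tag{9.2}$$

Let $0<s<\kappa$ and $s'=\max(1,s)$. Subadditivity for $s\le1$ and Minkowski's inequality for $s>1$ give

$$\sup_i(E_0|X_i|^s)^{1/s'}\le|X_0|^{s/s'}+\frac{(E_0|\eta_1|^s)^{1/s'}}{1-\psi(s)^{1/s'}}.\tag{9.3}$$

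(a) The polynomial bound follows from (9.3) and a union bound. If $\kappa=\infty$, then $|\rho_i|\le1$ and $\psi(1)<1$. For a sufficiently large $C$, with high probability all products of $\lceil CL\rceil$ consecutive slopes up to time $n$ have modulus at most $1/n$, and $\max_{i\le n}|\eta_i|\le C\sqrt L$. By (9.2), $\max_{i\le n}|X_i|=O(L^{3/2})$ on that event.

(b) Convexity gives $\psi'(\kappa)>0$. For $s=\kappa-1/L$ we thus have $1-\psi(s)\ge c/L$, and (9.3) gives $E_0|X_i|^s\le CL^{1+\kappa}$. Now use $\min(1,z)^\kappa\le z^s$ and $R^{1/L}\le e$.

(c) We use Cramér's change of measure. Under the probability measure $|\rho|^\kappa dP_0$, the variable $\log|\rho|$ has mean $\psi'(\kappa)>0$. Let $k_0=\lceil2L/\psi'(\kappa)\rceil$. By the law of large numbers, with tilted probability at least $1/2$, a running product of independent slopes exceeds $R$ in modulus in fewer than $k_0$ steps. When it first does so, its modulus is at most $aR$. Undoing the tilt gives

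$$\mathbb P_0\Big(\max_{k<k_0}|\Gamma_{k_0,k}|>R\Big)\ge\tfrac12(aR)^{-\kappa}.$$

Given the coefficients, on this event $X_{k_0}$ is normal with variance at least $\sigma_0^2R^2$. Hence $\mathbb P_0(|X_{k_0}|>R)\ge cR^{-\kappa}$, uniformly in the initial state.

The number of exceedances at the multiples of $k_0$ below $n$ therefore dominates a binomial variable with mean at least $cnR^{-\kappa}/L$. This quantity is at least $cK_n/L$, which tends to infinity, and (c) follows.

(d) Given $\delta>0$, (9.3) provides $r'$ such that, with probability at least $1-\delta$, half of $X_0,\dots,X_{n-2}$ lie in $[-r',r']$. From each such state, the process enters $[-r,r]$ at the next step with probability bounded away from zero. By Azuma's inequality, there are at least $n/L$ visits with probability at least $1-\delta-o(1)$. □

**Proof of Lemma 4.2.** Divide $\Theta$ into $\lceil R\rceil$ strips of equal width in $\rho$, and let $k=\lceil L\rceil$. By Carathéodory's theorem, the restriction of $P_0$ to a strip can be replaced by a measure with $O(k^2)$ atoms in the closed strip and the same moments of total degree less than $k$. Let $P_1$ be the sum of these measures.

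For $|x|\le R$, the quantity $\rho x+b$ varies by at most $2a+2A$ on a strip. Taylor's theorem and (9.1) give

$$\sup_{|x|\le R,\ y\in\mathbb R}|f_{P_1,\sigma_0}(y|x)-f_0(y|x)|\le C^k/\sqrt{k!}\le n^{-D-1}.$$

Define

$$P_2=(1-n_Rn^{-2})P_1+n^{-2}\sum_{i:|x_i|>R}\delta_{(\rho_i,b_i)}=\sum_{l=1}^Np_l\delta_{\theta_l},\qquad N\le CRL^2+n_R.$$

At $(x_i,y_i)$, the ratio $f_{P_2,\sigma_0}/f_0$ is at least $(1-1/n)^2$ if $|x_i|\le R$. Otherwise it is at least $n^{-2}e^{-z_i^2/2}\ge n^{-4}$, since $f_0\le\phi_{\sigma_0}(0)$. In either case $f_{P_2,\sigma_0}(y_i|x_i)\ge n^{-D-4}$.

Consider the event that $|\sigma-\sigma_0|\le n^{-2D-6}$ and that, for every $l\le N$, the $l$th atom is within $n^{-2D-6}$ of $\theta_l$ and has weight $w_l\ge(1-1/n)p_l$. By (A1)–(A3), its prior probability is at least $e^{-CNL}$. On this event, at each $(x_i,y_i)$,

$$f\ge(1-1/n)f_{P_2,\sigma_0}-Cn^{-D-6}\ge(1-2/n)f_{P_2,\sigma_0}.$$

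The product of the ratios $f/f_0$ is then at least $cn^{-4n_R}$, which proves the lemma. □

**Proof of Lemma 7.1.** Because the slope density is bounded, $\log|\rho|$ is nondegenerate with finite variance, and $E_0|\rho|^{-1/2}<\infty$.

(a) Let $S_k$ be a random walk with steps $\log|\rho|-\gamma$. Given the coefficients, $X_i$ is normal with variance at least $\sigma_0^2\max_{k<i}\Gamma_{i,k}^2$. Since $\gamma\ge0$,

$$\mathbb P_0(|X_i|\le n^5)\le C/n+\Pr\Big(\max_{k<i}S_k\le6L\Big).$$

The first strict ascending ladder epoch $T$ of a centered walk with finite positive variance satisfies $\Pr(T\ge t)\le Ct^{-1/2}$ (Feller, 1971, Sections XII.7 and XVIII.5).

Take $j=\lceil CL\rceil$ with $C$ large. The first $j$ ladder heights sum to at most $6L$ with probability at most $e^{6L}(Ee^{-S_T})^j\le1/n$. The $j$th ladder epoch is at least $i$ with probability at most $j\Pr(T\ge i/j)\le Cj^{3/2}i^{-1/2}$. The expected number of states in $[-n^5,n^5]$ is therefore $O(\sqrt nL^{3/2})$, and (a) follows.

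(b) Let $U(x)=\log(1+|x|)$. Starting from $x$, we have

$$0\le U(X_1)\le U(x)+\zeta_x,\qquad\zeta_x=\log\Big(|\rho_1|+\frac{1+A+\sigma_0|Z_1|}{1+|x|}\Big).$$

Since $\gamma=0$ and $\log(1+z)\le\sqrt z$, we get $E\zeta_x\le C(1+|x|)^{-1/2}$. As $|x|\to\infty$, the second moment of the negative part $\zeta_x^-$ increases to a positive limit. For $U>0$ and $\zeta\ge-U$,

$$\sqrt{U+\zeta}\le\sqrt U+\frac{\zeta}{2\sqrt U}-\frac{(\zeta^-)^2}{8U^{3/2}}.$$

It follows that $E\{\sqrt{U(X_1)}\mid X_0=x\}\le\sqrt{U(x)}$ outside some compact interval.

Stopped on entering that interval, $\sqrt{U(X_i)}$ is a nonnegative supermartingale and hence converges, whatever the starting state. So the event $|X_i|\to\infty$ has probability zero, and almost surely some bounded interval is visited infinitely often. From a bounded interval, any given open interval is reached in one step with probability bounded away from zero. The conditional Borel–Cantelli lemma completes the proof. □
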